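# REGRET MINIMIZATION WITH CORRELATED SAMPLING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Under correlated sampling, the $l$-th pulls of any two arms of a bandit have correlation $\rho$. The model was proposed to save samples in best arm identification. We ask how much reward those samples can earn. Variance reduction suggests a minimax regret of order $\sqrt{(1-\rho)KT}$ for $K$ arms and $T$ pulls, and the pseudo-regret is indeed at least this large. The regret itself is exponentially smaller. Up to a factor $e^{o(1/(1-\rho))}$ and an additive term independent of $T$, its minimax value is

$$\max\Big\{\sqrt{T}\,e^{-\frac{1}{16(1-\rho)}},\ \sqrt{KT}\,e^{-\frac{1}{8(1-\rho)}}\Big\},$$

uniformly in $K$ and $T$. The reason is that a heavily sampled arm reveals the future noise of the others, which can repay the cost of exploring them. We prove the lower bound and give an algorithm, REFUND, that matches it. For two arms, we also find the confidence level at which identifying the best arm starts to cost reward.

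## 1 INTRODUCTION

Bandit algorithms are usually judged by the samples they need for best arm identification (BAI), or by the reward they lose while learning. Both criteria are well understood for independent arms (Garivier & Kaufmann, 2016; Lattimore & Szepesvári, 2020). The paper *Best Arm Identification with Correlated Sampling* (Anonymous, n.d.) studies the first criterion under common random numbers. In its model, the $l$-th pull of every arm is driven by the same random input, whenever that pull takes place. The second criterion appears not to have been considered: how much reward must a learner lose under correlated sampling?

The question arises whenever each alternative works through its own copy of a common input and its outputs are counted. Examples are server configurations that replay one job trace, and simulated arms whose generators start from one seed. One expects the classical answer, with the variance multiplied by $1-\rho$. This overlooks a second effect. Once the leading arm has moved ahead, the learner can predict the next rewards of a discarded arm, resume it, and stop it at a favorable moment. We show that this usually earns more than it cost to discard the arm.

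Our contributions are the following.

- We determine the minimax regret, with sharp constants in the exponent, for every number of arms and every horizon. There are two regimes, which meet at $K=e^{1/(8(1-\rho))}$.
- We give a matching algorithm. It eliminates an arm when the accumulated loss approaches the amount that can be recovered later.
- For two-armed fixed-confidence BAI, we compute the exact limit of the least regret as $\rho\to1$. For small gaps, it changes sign at error probability $\delta=e^{-1/(8(1-\rho))}$.

Three lines of work are relevant.

**Regret and Best Arm Identification.** With independent arms, the minimax regret has order $\sqrt{KT}$ (Audibert & Bubeck, 2009). Yang et al. (2026) show that BAI with independent unit-variance Gaussian arms and gaps $\Delta_a$ has regret at least $\sum_{a\ne1}(2/\Delta_a)\,\mathrm{kl}(\delta,1-\delta)$. Under correlated sampling, this regret can be negative.

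**Regret with Side Information.** Verma & Hanawal (2021) use control variates to multiply logarithmic regret by $1-\rho^2$. Gupta et al. (2021) obtain bounded regret on some instances from known bounds on conditional rewards. These improvements reduce the number of suboptimal pulls, which cannot give our rate (see (2)). Closest in spirit are Bhaskara et al. (2023), whose learner offsets regret by probing current rewards before every decision. Our learner has no probes and sees only the rewards it collects.

**Correlated Sampling.** Common random numbers are a classical variance-reduction method (Glasserman & Yao, 1992). Kim & Nelson (2001) and Saad et al. (2023) eliminate arms using paired differences. Like Anonymous (n.d.), they count samples. We use the model of that paper but none of its results.

## 2 PROBLEM FORMULATION AND MINIMAX REGRET

Let $\mathcal K=\{1,\dots,K\}$ with $K\ge2$, let $\rho\in[0,1)$, and write $\varepsilon=1-\rho$. The $l$-th pull of arm $a$ pays

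$$Y_a^{(l)}=\mu_a+Z_l+\xi_{a,l},\qquad Z_l\sim\mathcal N(0,\rho),\quad \xi_{a,l}\sim\mathcal N(0,\varepsilon),\tag{1}$$

where all $Z_l$ and $\xi_{a,l}$ are independent. This is the Gaussian correlated sampling model with unit variance. We call $l$ the *row* and write $W(n)=Z_1+\dots+Z_n$. In the analysis, arm 1 is a best arm and $\Delta_a=\mu_1-\mu_a$.

**Learning Problem.** A policy knows $K$, $T$ and $\rho$, and may randomize. At each time $t\le T$, it selects an arm using its past observations and receives that arm's next reward $Y_t$. Let $N_a$ be the final number of pulls of arm $a$. The regret against the best fixed arm and the pseudo-regret are

$$R_T=T\mu_1-\mathbb E\sum_{t\le T}Y_t,\qquad \bar R_T=\sum_a\Delta_a\,\mathbb E N_a .$$

The minimax regret $R_T^*$ is the infimum over policies of $\sup_{\mu\in[0,1]^K}R_T$.

**Variance-Reduction Benchmark.** For independent unit-variance Gaussian arms and $T\ge K$, every policy has pseudo-regret at least $\sqrt{(K-1)T}/27$ for some $\mu\in[0,1]^K$ (Lattimore & Szepesvári, 2020, Theorem 15.2). A learner facing independent arms of variance $\varepsilon$ can simulate (1) by drawing the $Z_l$ itself. After rescaling, every policy in model (1) therefore satisfies

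$$\sup_{\mu\in[0,1]^K}\bar R_T\ \ge\ \tfrac1{27}\sqrt{\varepsilon(K-1)T}.\tag{2}$$

For independent arms, Wald's identity gives $R_T=\bar R_T$. That identity fails in model (1).

## 3 IMPROVED REGRET

We first state the minimax rate. We then describe the mechanism behind it and solve a two-armed case in closed form.

### 3.1 IMPROVED REGRET THROUGH CORRELATED SAMPLING

**Theorem 1.** *Let $\mathcal V=\max\{e^{-1/(16\varepsilon)},\ \sqrt K\,e^{-1/(8\varepsilon)}\}$. For every $\gamma>0$ there is a constant $C$, depending only on $\gamma$, such that for all $K\ge2$, $T\ge1$ and $\rho\in[0,1)$,*

$$C^{-1}e^{-\gamma/\varepsilon}\,\mathcal V\sqrt T-CK\ \le\ R_T^*\ \le\ Ce^{\gamma/\varepsilon}\,\mathcal V\sqrt T+CK.\tag{3}$$

**Technical Novelty.** A lower bound on the number of suboptimal pulls no longer bounds the regret. We show that, with high probability, each such arm is pulled beyond the point where full knowledge of $W$ could repay its expected cost. The upper bound compares cost and repayment with sharp constants. Losing a constant factor in the cost would change the exponent, and losing a factor $\log K$ would destroy the improvement for large $K$.

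**Comparison to Existing Results.** At $\rho=0$, Theorem 1 recovers the order $\sqrt{KT}$. As $\rho\to1$, it replaces the factor $\sqrt\varepsilon$ in (2) by an exponentially small one. Also, $\mathcal V$ does not grow with $K$ until $K=e^{1/(8\varepsilon)}$. Substitution in (3) gives the following transition.

**Corollary 1.** *Fix $K$ and $s>0$, and let $1-\rho=1/(s\log T)$ with $T\to\infty$. If $s<8$, then $R_T^*=T^{1/2-s/16+o(1)}$. If $s>8$, then $R_T^*=O(1)$.*

### 3.2 THE VALUE OF LOOKING AHEAD

**Lemma 1.** *Every policy satisfies*

$$R_T=\sum_a\mathbb E\big[\Delta_aN_a-W(N_a)\big],\qquad \mathbb E\,W\big(\max_aN_a\big)=0.$$

*The same identities hold for $R_\tau=\mathbb E\sum_{t\le\tau}(\mu_1-Y_t)$ at any stopping time $\tau$ with finite mean.*

For example, take $K=2$ and $T=3$. Pull arm 1 twice, and switch to arm 2 exactly when the first reward exceeds the second. Then $\bar R_T=\Delta_2/2$, whereas $R_T=\Delta_2/2-\rho/(2\sqrt\pi)$.

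If each event $\{N_a\ge l\}$ is independent of $Z_l$, then $\mathbb EW(N_a)=0$, and (2) applies to the regret as well. This covers ordinary row-by-row elimination and all policies that use only differences within rows. The next lemma measures what other policies can gain.

**Lemma 2.** *For $d>0$, we have $\mathbb E\sup_{j\ge0}(W(j)-dj)\le1/(2d)$. For every $\eta\in(0,1)$ there are integers $L\ge2$ and $n_*$, depending only on $\eta$, such that for $n\ge n_*$,*

$$\mathbb E\max_{0\le j\le Ln}\Big(W(j)-\frac{j}{\sqrt{2n}}\Big)\ \ge\ (1-\eta)\sqrt{n/2}-2\sqrt{L\varepsilon n}.$$

Suppose that $n$ pulls of an arm have cost at most $\sqrt{n/2}$. Its gap is then at most $1/\sqrt{2n}$, so resuming it with knowledge of $W$ recovers about $\sqrt{n/2}$ or more. This will be our elimination boundary.

### 3.3 TWO-ARMED CASE

The same effect appears in fixed-confidence BAI. Let $K=2$, allow $\mu\in\mathbb R^2$, and write $\Delta=\Delta_2$. Call an algorithm *valid* if, whenever the means differ, it has $\mathbb E\tau<\infty$ and error probability at most $\delta$. Let $B$ be a standard Brownian motion.

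**Proposition 1.** *Fix $u>0$, set $\delta=e^{-u/\varepsilon}$, and let $\rho\to1$. On every instance with $\Delta>0$ and $4u/\Delta^2\notin\mathbb N$, every family of valid algorithms satisfies*

$$\liminf R_\tau\ \ge\ \Lambda:=\Delta\Big\lceil\frac{4u}{\Delta^2}\Big\rceil-\mathbb E\max_{j=0,1,2,\dots}\big(B(j)-\Delta j\big).$$

*A single family of valid algorithms has $R_\tau\to\Lambda$ on all these instances. As $\Delta\to0$, we have $\Delta\Lambda\to4u-\frac12$.*

Thus, for small gaps, identification earns reward if $u<1/8$ and loses reward if $u>1/8$.

This gives a heuristic explanation of Theorem 1. An error probability $\delta=e^{-1/(8\varepsilon)}$ is available at no cost. Balancing the loss $T\Delta\delta$ from errors against the cost of further exploration, of order $1/\Delta$, gives $\sqrt{T\delta}$. With many arms, the common noise can be estimated by averaging. The comparison variance then falls from $2\varepsilon$ to about $\varepsilon$, which gives the second exponent.

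## 4 OPTIMAL ALGORITHM

REFUND runs an elimination race, sends the winner ahead, and then resumes the other arms. The race combines three known devices:

- elimination against a nearly best reference arm (Karnin et al., 2013);
- knockout tournaments (Feige et al., 1994; Zhong & Hong, 2022);
- control variates with estimated means (Pasupathy et al., 2012).

The new ingredients are the refund step and the boundary matched to it.

### 4.1 REFUND ALGORITHM FRAMEWORK

Fix $\eta\le1/100$ with $1/\eta\in\mathbb N$, and take $L,n_*$ from Lemma 2. Set

$$\theta=\frac{\eta^2}{32L^2},\qquad \beta=\frac1{\sqrt2}-16\eta,\qquad v_1=(1+\eta)^2\varepsilon,\qquad v_2=2\varepsilon,$$

$$h_1=\sqrt{T/K}\;e^{-\beta^2/(4v_1)},\qquad h_2=\sqrt T\,e^{-\beta^2/(4v_2)}.$$

Further constants $\alpha,p,n_1,q$ depend only on $\eta$ and are chosen in Appendix A.5. If $Kn_1>\theta T$, the algorithm pulls one fixed arm throughout. Assume from now on that $Kn_1\le\theta T$.

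**Row Layout.** Let $n_0=0$ and $n_{r+1}=\lceil(1+\eta)n_r\rceil$ for $r\ge1$. Epoch $r$ consists of the rows in $(n_{r-1},n_r]$. We reserve the following disjoint blocks of rows in advance.

- For $r\ge1$ and $j\ge0$, the block $I_{r,j}$ lies in epoch $r+j$ and has $\lceil\alpha(1+\eta/2)^jn_r\rceil$ rows.
- For $r\ge1$, the block $J_r$ lies in epoch $r+p$ and has $n_r/\eta$ rows.

The constants ensure that at most a fraction $\theta$ of each epoch is reserved. Let $M_r$ be the unreserved part of epoch $r$, and let $m_r=|M_r|$. Write $\bar Y_U(I)$ for the average reward of the arms in $U$ on the rows in $I$. To *advance* an arm to $n$ is to pull it until it has at least $n$ pulls.

**Sampling Rule.** Round $r$ starts with an active set $A_r$ of size $k_r$ and a champion $c_{r-1}\in A_r$. Advance all active arms to $n_r$.

If $k_r\le q$, put $V_r=\bar Y_{c_{r-1}}(M_r)$ and $h(r)=h_2$. If $k_r>q$, draw a uniform subset $U\subset A_r$ of size $1/\eta$, advance its members and $c_{r-1}$ to $n_{r+p}$, and put

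$$V_r=\bar Y_U(M_r)+\bar Y_{c_{r-1}}(J_r)-\bar Y_U(J_r),\qquad h(r)=h_1.$$

Update the deficit of each active arm, starting from $D_a(0)=0$:

$$D_a(r)=D_a(r-1)+m_r\big(V_r-\bar Y_a(M_r)\big).\tag{4}$$

Next, order $A_r$ uniformly at random and run a tournament. At level $j=0,1,\dots$, while more than one entrant remains, advance the entrants to $n_{r+j}$. Split them into consecutive groups of size $q$, the last possibly smaller. From each group, keep the arm with the largest $\bar Y_a(I_{r,j})$. The final winner is $c_r$. Set

$$A_{r+1}=\{a\in A_r:\ D_a(r)\le\beta\sqrt{n_r}+h(r)\}\cup\{c_r\}.\tag{5}$$

**Stopping and Refund Rule.** The race ends after the first round $S$ such that

$$|A_{S+1}|=1\qquad\text{or}\qquad\sum_{r\le S}k_r(n_r-n_{r-1})\ge\theta T.\tag{6}$$

Write $c=c_S$, and put $c_s=c$ for $s>S$. Let $r_a\le S$ be the last round in which $a$ is active, and let $\tau_a=n_{r_a}$. Let $\nu_a\ge\tau_a$ be the number of pulls of $a$ during the race.

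Advance $c$ to $\lceil T/2\rceil$, and let $\hat\mu$ be its average reward on the rows in $(T/4,\lceil T/2\rceil]$. Estimate the common noise by $\hat Z_l=Y^{(l)}_{c_{s-1}}-\hat\mu$ for $l\in M_s$, and by $\hat Z_l=0$ on reserved rows. Each arm in $\mathcal P=\{a\ne c:\nu_a=\tau_a\}$ receives $j_a$ further pulls, where

$$j_a\in\arg\max_{0\le j\le L\tau_a}\Big(\sum_{l=\tau_a+1}^{\tau_a+j}\hat Z_l-\frac j{\sqrt{2\tau_a}}\Big).\tag{7}$$

---

**Algorithm 1: REFUND**

1. Set $A_1=\mathcal K$ and choose any $c_0$.
2. For $r=1,2,\dots$, sample and update (4), run the tournament, and apply (5). Stop when (6) holds.
3. Advance $c$ to $\lceil T/2\rceil$ and compute $\hat\mu$.
4. Pull each $a\in\mathcal P$ another $j_a$ times, with $j_a$ from (7).
5. Give all remaining pulls to $c$.

---

**Theorem 2.** *There is a constant $C$, depending only on $\eta$, such that for all $K,T,\rho$ and $\mu\in[0,1]^K$, REFUND satisfies*

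$$R_T\le C\Big(K+\sqrt{KT}\,e^{-\beta^2/(4(1+\eta)^2\varepsilon)}+\sqrt T\,e^{-\beta^2/(8\varepsilon)}\Big).$$

## 5 CONCLUSION

Correlated sampling lets a learner recover the cost of exploration, and this makes the minimax regret exponentially small in $1/(1-\rho)$. One consequence is that a simulation with identically seeded arms cannot treat regret and pseudo-regret as interchangeable. Our exponents are sharp, but the constants are large, and we make no claim about practical performance at moderate $\rho$. The subexponential factor and unequal correlations remain open.

## A APPENDIX

Throughout, $C$ denotes a constant that depends only on $\eta$ and may change between occurrences.

### A.1 PROOF OF THEOREM 1

The upper bound follows from Theorem 2, since $\beta^2\to1/2$ as $\eta\to0$. We prove the lower bound.

**Three inequalities.** For $a\ne1$, set $N_a'=N_1$ if $a$ is the most pulled arm, with ties broken by index. Set $N_a'=N_a$ otherwise. Then $N_a'\le N_a$, and Lemma 1 gives

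$$R_T=\sum_{a\ne1}\mathbb E\big[\Delta_aN_a-W(N_a')\big].\tag{8}$$

If the best arm is unique, Lemma 2 with $d=\Delta_a/2$ yields

$$R_T\ge\tfrac12\bar R_T-\sum_{a\ne1}1/\Delta_a.\tag{9}$$

Taking $\mu=(1,0,\dots,0)$ shows that $R_T^*\ge-K$.

Next, let $\phi(j)=\Delta j-W(j)$. For any random index $N$ and fixed $n$,

$$\phi(N)\ge\inf_{j\ge n}\phi(j)-\mathbb I(N<n)\max_{j\le n}\big(\phi(n)-\phi(j)\big).$$

Cauchy–Schwarz and Doob's inequality for the reversed walk give

$$\mathbb E\phi(N)\ge\Delta n-\mathbb E\sup_{j\ge0}\big(W(j)-\Delta j\big)-(\Delta n+2\sqrt n)\sqrt{\mathbb P(N<n)}.\tag{10}$$

Finally, we use a change of measure in the style of Lai & Robbins (1985). Suppose that, on a $\sigma$-field containing an event $H$, the log-likelihood ratio $\ell=\log(d\mathbb P_\mu/d\mathbb P_\lambda)$ has law $\mathcal N(\kappa,2\kappa)$ under $\mu$. Then $\mathbb E_\mu e^{\eta\ell}=e^{\eta(1+\eta)\kappa}$. Splitting according to whether $\ell\le(1+\eta)\kappa+y$ gives, for $\eta,y>0$,

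$$\mathbb P_\mu(H)\le e^{(1+\eta)\kappa+y}\,\mathbb P_\lambda(H)+e^{-\eta y}.\tag{11}$$

**The instances.** Fix $\eta\in(0,1/10)$ and put $\omega=(1+\eta)^4(1+4\eta)$. Let $(k,v)$ be either $(2,1-\rho^2)$ or $(K,\varepsilon)$. Define $x$ and $\Delta>0$ by

$$x=T\Delta^2/k=x_0e^{\omega/(4v)}.$$

The large constant $x_0$ and a small constant $\Delta_0\le\eta$ will depend only on $\eta$. We claim that

$$R_T^*\ge\frac{\eta k}{4\Delta}-CK.\tag{12}$$

If $\Delta>\Delta_0$ or $k/\Delta<K$, this follows from $R_T^*\ge-K$. Assume neither holds. It suffices to consider a policy whose worst-case regret is at most $k/\Delta$.

Let $\mu_1=1/2$, let $\mu_a=1/2-\Delta$ for $2\le a\le k$, and let $\mu_b=0$ for $b>k$. Call the arms $b>k$ *far*. They exist only when $k=2$. For $2\le a\le k$, obtain $\lambda^a$ from $\mu$ by raising the mean of $a$ to $1/2+\eta\Delta$. On each of these instances, (9) gives

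$$\bar R_T\le\frac{2k}\Delta+\frac{2k}{\eta\Delta}+4K\le\frac{3k}{\eta\Delta}.$$

Put $n=\lceil(\frac12+\eta)/\Delta^2\rceil$ and $m=\lfloor\eta n\rfloor$. Then $n\le(\frac12+2\eta)/\Delta^2\le1/\Delta^2\le T/2$. Markov's inequality gives two bounds.

- On each instance, its best arm has fewer than $n$ pulls with probability at most $\bar R_T/(\eta\Delta T/2)\le6/(\eta^2x)$.
- Under $\mu$, some far arm has more than $m$ pulls with probability at most $24\Delta/\eta^2$.

**Each close arm needs $n$ pulls.** Fix $2\le a\le k$ and let

$$H=\{N_a<n,\ N_b\le m\text{ for all }b>k\}.$$

This event is determined by the policy's randomization, the first $n$ rewards of $a$, the first $m$ rewards of each far arm, and the reward sequences of the remaining arms.

If $(k,v)=(K,\varepsilon)$, condition on all $Z_l$ and on the rewards of the other arms. The rewards of $a$ are then independent with variance $\varepsilon$.

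If $(k,v)=(2,1-\rho^2)$, condition on all rewards of arm 1, and on $Z_l$ and the far rewards for $l\le m$. The rewards of arm 2 are then independent. Their variance is $\varepsilon\ge v/2$ for $l\le m$, and $v$ for $l>m$.

In both cases, the conditioning variables have the same law under $\mu$ and $\lambda^a$, and the conditional means differ by $(1+\eta)\Delta$. Thus (11) applies with

$$\kappa\le\frac{(1+\eta)^2\Delta^2(n+m)}{2v},\qquad\text{so that}\qquad(1+\eta)\kappa\le\frac\omega{4v}.$$

With $y=\frac12\log x_0$, we obtain $\mathbb P_\mu(H)\le6/(\eta^2\sqrt{x_0})+x_0^{-\eta/2}$.

The event $\{N_a'<n\}$ implies $H$, or $N_1<n$, or that a far arm has more than $m$ pulls. We can therefore choose $x_0$ and $\Delta_0$ so that $\mathbb P_\mu(N_a'<n)\le\eta^2/36$.

**Conclusion.** By (10) and Lemma 2, each arm $2\le a\le k$ contributes at least

$$\frac\eta\Delta-\frac3\Delta\cdot\frac\eta6=\frac\eta{2\Delta}$$

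to (8) under $\mu$. Each far arm contributes at least $-1$, by Lemma 2. Since $k-1\ge k/2$, this proves (12).

Now $k/\Delta=\sqrt{kT/x_0}\,e^{-\omega/(8v)}$, and $1/(1-\rho^2)\le1/(2\varepsilon)+1/2$. Choose $\eta$ so that $(\omega-1)/8\le\gamma$. The two choices of $(k,v)$ give the two terms of $\mathcal V$. $\square$

### A.2 PROOF OF LEMMA 1

Changing $\xi_{a,l}$ does not affect the run until the $l$-th pull of $a$ has been chosen. Hence $\{N_a\ge l\}$ is independent of $\xi_{a,l}$, and $\mathbb E\sum_{l\le N_a}\xi_{a,l}=0$. Summing (1) over all pulls gives the first identity.

Likewise, changing $Z_l$ does not affect the run until some arm reaches row $l$. Hence $\{\max_aN_a\ge l\}$ is independent of $Z_l$, which gives the second identity. By the same independence, all sums are absolutely integrable when $\mathbb E\tau<\infty$. $\square$

### A.3 PROOF OF LEMMA 2

The variable $\sup_{t\ge0}(B(t)-dt)$ is exponential with mean $1/(2d)$. Representing $W(j)$ as $B(\rho j)$ proves the first claim.

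By Brownian scaling, path continuity and Fatou's lemma,

$$\liminf_{n\to\infty}\frac1{\sqrt n}\,\mathbb E\max_{j\le Ln}\Big(B(j)-\frac j{\sqrt{2n}}\Big)\ge\mathbb E\max_{t\le L}\Big(B(t)-\frac t{\sqrt2}\Big).$$

The right side tends to $1/\sqrt2$ as $L\to\infty$. This gives $L$ and $n_*$ for a walk with unit-variance steps. Such a walk is the sum of $W$ and an independent Gaussian walk with step variance $\varepsilon$. By Doob's inequality, removing the latter changes the expected maximum by at most $2\sqrt{L\varepsilon n}$. $\square$

### A.4 PROOF OF PROPOSITION 1

Let $n=\lceil4u/\Delta^2\rceil$ and $N=\min(N_1,N_2)$. Lemma 1 gives $R_\tau=\mathbb E[\Delta N_2-W(N)]\ge\mathbb E\phi(N)$.

**Lower bound.** Choose $\Delta'>\Delta$ with $(n-1)\Delta'^2/4<u$. Fix an arm $a$, and let $\lambda$ shift its mean by $\Delta'$ in the direction that makes arm 2 best. Let $H$ be the event that $N_a<n$ and arm 1 is recommended. Then $\mathbb P_\lambda(H)\le\delta$.

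The event $H$ depends only on the randomization, the other arm's rewards, and the first $n-1$ rewards of $a$. So (11) applies with $\kappa=(n-1)\Delta'^2/(2(1-\rho^2))$, and $\lim\varepsilon\kappa<u$. Taking $\eta$ small and $y=\varepsilon^{-1/2}$ gives $\mathbb P_\mu(H)\to0$. Since $\delta\to0$, it follows that $\mathbb P_\mu(N<n)\to0$.

Write $W(j)=\sqrt\rho\,B(j)$. Then $\sup_j(W(j)-\Delta j)\le\sup_j(B(j)-\Delta j)$, and (10) gives $\liminf R_\tau\ge\Lambda$.

**Upper bound.** Pull both arms row by row, and let $X_j=\sum_{l\le j}(Y_1^{(l)}-Y_2^{(l)})$. Let $\sigma$ be the first $j\ge1$ with

$$|X_j|\ge b_j:=\sqrt{4\varepsilon j\log(2j^2/\delta)}.$$

The recommendation is the leader $c$ at row $\sigma$. The error probability is at most $\sum_j\delta/(2j^2)\le\delta$.

Put $\hat\Delta=|X_\sigma|/\sigma$ and $h=\lceil\varepsilon^{-1/4}\rceil$. Pull $c$ another $h+\lceil1/\varepsilon\rceil$ times, and let $\hat\mu$ average the last $\lceil1/\varepsilon\rceil$ rewards. Then pull the other arm $j^*$ more times and stop, where $j^*$ maximizes

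$$\sum_{l=\sigma+1}^{\sigma+j}\big(Y_c^{(l)}-\hat\mu-\hat\Delta\big)\qquad\text{over }0\le j\le h.$$

For all large $j$, uniformly in $\varepsilon\le1$, we have $b_j\le\Delta j/2$ and hence $\mathbb P(\sigma>j)\le e^{-\Delta^2j/16}$. Thus $\mathbb E\sigma^2=O(1)$, and the algorithm is valid. Since $\sigma$ is independent of $W$,

$$R_\tau=\mathbb E\big[\Delta N_2-W(\sigma+j^*)+W(\sigma)\big].$$

We have $b_j\to\sqrt{4uj}$. This limit exceeds $\Delta j$ for $1\le j<n$ and is below it for $j=n$. So the event $\mathcal A=\{\sigma=n,\ c=1\}$ fails with probability $e^{-\Omega(1/\varepsilon)}$. The integrand above has $L^2$ norm $O(1/\varepsilon)$, so $\mathcal A^c$ contributes $o(1)$.

On $\mathcal A$, the objective defining $j^*$ differs from $W(n+j)-W(n)-\Delta j$ by at most

$$h|\hat\Delta-\Delta|+h|\hat\mu-\mu_1|+\sum_{l=n+1}^{n+h}|\xi_{1,l}|,$$

uniformly in $j$. The expectation of this error on $\mathcal A$ is $O(h\sqrt\varepsilon)=o(1)$. As $\mathcal A$ is independent of $W$,

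$$R_\tau\le\Delta n-\mathbb P(\mathcal A)\,\mathbb E\max_{j\le h}\big(\sqrt\rho\,B(j)-\Delta j\big)+o(1)\longrightarrow\Lambda.$$

Finally, $\Delta\max_j(B(j)-\Delta j)$ has the law of $\max_j(B(\Delta^2j)-\Delta^2j)$. Its mean tends to $1/2$ as $\Delta\to0$, by dominated convergence. $\square$

### A.5 PROOF OF THEOREM 2

If $Kn_1>\theta T$, a fixed arm has regret at most $T\le CK$. Otherwise we use four lemmas. Lemma 3 checks the budget, Lemma 4 controls the champions, Lemma 5 bounds the cost of the race, and Lemma 6 bounds the refund.

**Constants.** Take an integer $n_1\ge\max(n_*,1/\eta,1/\alpha)$. Then $1+\eta\le n_{r+1}/n_r\le1+2\eta$, and epoch $s$ has at least $\eta n_s/2$ rows. Its reserved blocks have total size at most

$$2\alpha n_s\sum_{j\ge0}\Big(\frac{1+\eta/2}{1+\eta}\Big)^j+\frac{n_s}{\eta(1+\eta)^p}.$$

Choose $\alpha$ small and $p$ large so that this is at most $\theta\eta n_s/2$. Then choose an integer $q\ge1/\eta$ with

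$$\frac{(1+1/\eta)2^p}q+\frac4{q-2}\le\frac{\eta^2}3.\tag{13}$$

Geometric growth gives

$$\sum_{r\le r_a}n_r\le\frac3\eta\tau_a,\qquad\sum_{r\le r_a}\sqrt{n_r}\le\frac3\eta\sqrt{\tau_a}.\tag{14}$$

**Independence.** The race uses only differences within rows. All its decisions are therefore functions of the $\xi_{a,l}$ and the randomization, and are independent of $W$.

Round $r$ computes its statistics from $M_r$, $J_r$ and the $I_{r,j}$. No other round uses these rows, even if it pulls arms through them. Let $\mathcal G_r$ be generated by the randomization of rounds $1,\dots,r$ and by all $\xi_{a,l}$ on their rows. Let $\mathcal G_r^-$ be the same $\sigma$-field without the ordering and rows of tournament $r$. The event $\{r\le S\}$, the set $A_r$ and the arm $c_{r-1}$ are determined by $\mathcal G_{r-1}$.

The increment in (4) equals

$$m_r(\Delta_a-\Delta_{c_{r-1}})+w_{a,r},\tag{15}$$

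where $w_{a,r}$ is centered Gaussian given $\mathcal G_{r-1}$ and $U$. If $k_r\le q$, its variance is at most $v_2m_r$. If $k_r>q$, its variance is at most

$$(1+\eta)\varepsilon\big(m_r+m_r^2/|J_r|\big)\le v_1m_r\le v_2m_r.$$

Define

$$Q=\mathbb E\sum_a\sqrt{\tau_a},\qquad Q'=\mathbb E\sum_{a\ne c}\sqrt{\tau_a},\qquad\mathcal B=\sqrt\varepsilon\,Q+K+Kh_1+h_2.$$

Since $k_S\ge2$, another arm has the same $\tau_a$ as $c$. Hence $Q\le2Q'$. By (14),

$$\mathbb E\sum_{r\le S}k_r\sqrt{\varepsilon n_r}\le C\mathcal B.\tag{16}$$

Call an instruction in round $r$ to advance an arm beyond $n_r$ a *request*, and call the target row its *depth*.

**Lemma 3.** *The depths of the requests in round $r$ sum to at most $\eta^2k_rn_r/3$. On every run,*

$$\sum_a\tau_a\le2\theta T,\qquad\sum_a(\nu_a-\tau_a)\le\eta\sum_a\tau_a,\qquad\sum_{a:\nu_a>\tau_a}\sqrt{\tau_a}\le\eta\sum_a\sqrt{\tau_a}.$$

*The race and the refunds together use at most $T/4$ pulls.*

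*Proof.* Requests occur only if $k_r>q$. Computing $V_r$ makes at most $1+1/\eta$ requests, each of depth at most $2^pn_r$. Tournament level $j\ge1$ is played only if $k_r>q^j$. It has $\lceil k_r/q^j\rceil\le2k_r/q^j$ entrants and depth at most $2^jn_r$. Summing and using (13) proves the first claim.

The sum in (6), taken up to round $r$, equals $\sum_a\min(\tau_a,n_r)$. It starts at $Kn_1\le\theta T$ and at most doubles in a round. Hence $\sum_a\tau_a\le2\theta T$.

If $\nu_a>\tau_a$, then $\nu_a$ is the depth of a request for $a$. Each depth $d$ in round $r$ satisfies $\sqrt d\le d/\sqrt{n_r}$. The other two inequalities now follow from the first claim and (14). Finally, the race and refunds use at most $2\theta(1+\eta+L)T\le T/4$ pulls. $\square$

Thus the algorithm fits the horizon, and $c$ is the most pulled arm. The race and all windows in (7) lie in rows up to $T/4$. The rewards needed for $\hat Z_l$ have been observed, because $c_{s-1}\in A_s$ for $s\le S$ and $c_{s-1}=c$ for $s>S$.

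**Lemma 4.** *Let $y_r=\max_{s\ge r}\Delta_{c_s}$. Each of the following is at most $C\mathcal B$:*

$$\mathbb E\sum_{r\le S}k_rn_ry_r,\qquad\mathbb E\sum_{r\le S}k_rn_r\Delta_{c_{r-1}},\qquad T\,\mathbb E\Delta_c.$$

*Proof.* Consider a group at level $j$ of tournament $r$. Its winner's gap exceeds any member's gap by at most the sum, over the group, of the absolute averages of $\xi$ on $I_{r,j}$. This sum has conditional mean at most $q\sqrt{\varepsilon/|I_{r,j}|}$. Also $\sum_j|I_{r,j}|^{-1/2}\le C/\sqrt{n_r}$. We obtain the following fact.

(∗) *Start from an entrant $a$ and follow the successive winners of its groups. Given $\mathcal G_r^-$ and the ordering, each of them has expected gap at most $\Delta_a+C\sqrt{\varepsilon/n_r}$.*

Let $g_r=\min_{a\in A_r}\Delta_a$ and $G=g_{S+1}$. For $r\le S$, put

$$e_r=\Delta_{c_r}-g_r\ge0,\qquad f_r=\sum_{s=r}^Se_s.$$

Apply (∗) to the best active arm in each round and sum. On $\{r\le S\}$, this gives

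$$\mathbb E[f_r\mid\mathcal G_r^-]\le C\sqrt{\varepsilon/n_r}.\tag{17}$$

Since $c_r\in A_{r+1}\subset A_r$, we have $g_r\le g_{r+1}\le g_r+e_r$. Therefore

$$G\le g_r+f_r,\qquad y_r\le G+f_r.\tag{18}$$

Let $F_r$ be the event that $r\le S$, $1\in A_r$ and $D_1(r)>\beta\sqrt{n_r}+h(r)$. It belongs to $\mathcal G_r^-$. If $G>0$, then arm 1 is removed in some round $r$. In that round $F_r$ holds and $g_r=0$. By (17) and (18),

$$\mathbb EG\le C\sum_r\mathbb P(F_r)/\sqrt{n_r}.$$

By (15), $D_1(r)\le\sum_{s\le r}w_{1,s}$. Moreover, $k_r>q$ implies $k_s>q$ for all $s\le r$. Apply the martingale Chernoff bound twice: once to the sum over rounds in which arm 1 is active, and once to the same sum restricted to $k_s>q$. Using $v_i\le2$, we get

$$\mathbb P(F_r)\le\sum_{i=1}^2\exp\Big(-\frac{(\beta\sqrt{n_r}+h_i)^2}{2v_in_r}\Big)\le\sum_{i=1}^2e^{-\beta^2/(2v_i)}e^{-h_i^2/(4n_r)}.$$

For every $h>0$, we have $\sum_rn_r^{-1/2}e^{-h^2/(4n_r)}\le C/h$. To see this, bound a term by $n_r^{-1/2}$ when $n_r\ge h^2$, and by $4\sqrt{n_r}/h^2$ otherwise. The definitions of $h_1,h_2$ now give

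$$T\,\mathbb EG\le C\sum_{i=1}^2\frac{Te^{-\beta^2/(2v_i)}}{h_i}=C(Kh_1+h_2).\tag{19}$$

By (14) and Lemma 3, $\sum_{r\le S}k_rn_r\le CT$. Combining this with (16)–(19) proves the first bound. The second follows because

$$\sum_{r\le S}k_rn_r\Delta_{c_{r-1}}\le Kn_1+2\sum_{r<S}k_rn_ry_r.$$

For the third, if $|A_{S+1}|=1$, then $\Delta_c=G$. Otherwise, (6) gives $\theta T\le\sum_{r\le S}k_rn_r$, so $T\Delta_c\le\theta^{-1}\sum_{r\le S}k_rn_ry_r$. Apply (19) and the first bound. $\square$

**Lemma 5.** *Let $x_a=\big(\Delta_a\tau_a-(\tfrac1{\sqrt2}-12\eta)\sqrt{\tau_a}\big)^+$. Then $\mathbb E\sum_ax_a\le C\mathcal B$, and*

$$\mathbb E\sum_{a\ne c}\Delta_a\nu_a\le\big(\tfrac1{\sqrt2}-12\eta\big)Q'+\eta Q+C\mathcal B.$$

*Proof.* If $r_a=1$, then $x_a\le n_1$. Otherwise $a$ survived round $r=r_a-1$, and $\tau_a\le(1+2\eta)n_r$. If $a=c_r$, then $x_a\le2n_ry_r$. If $a\ne c_r$, then (5), (15) and $\sum_{s\le r}m_s\ge(1-\eta)n_r$ give

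$$(1-\eta)n_r\Delta_a\le\beta\sqrt{n_r}+h(r)+\sum_{s\le r}\big(n_s\Delta_{c_{s-1}}+|w_{a,s}|\big).$$

Since $\frac{1+2\eta}{1-\eta}\le1+4\eta$ and $(1+4\eta)\beta\le\frac1{\sqrt2}-12\eta$,

$$x_a\le2h(r)+2\sum_{s\le r}\big(n_s\Delta_{c_{s-1}}+|w_{a,s}|\big).$$

Now sum over $a$. At most $q$ arms are ever active in a round with $k_r\le q$, so the offsets $h(r)$ total at most $Kh_1+qh_2$. Lemma 4 bounds the champion terms. Each $|w_{a,s}|$ has conditional mean at most $\sqrt{2\varepsilon n_s}$, so (16) bounds the noise terms. This proves the first claim.

It remains to pay for the requests. Given $\mathcal G_{r-1}$, the list of depths in round $r$ is fixed. Let $\bar\Delta_r$ be the average gap in $A_r$. Each member of $U$ has conditional expected gap $\bar\Delta_r$. Each tournament position descends from a fixed initial position, which holds a uniform member of $A_r$. By (∗), its occupant has conditional expected gap at most $\bar\Delta_r+C\sqrt{\varepsilon/n_r}$. Hence

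$$\begin{aligned}\mathbb E\sum_a\Delta_a(\nu_a-\tau_a)&\le\frac{\eta^2}3\,\mathbb E\sum_{r\le S}k_rn_r\Big(\bar\Delta_r+\Delta_{c_{r-1}}+C\sqrt{\varepsilon/n_r}\Big)\\&\le\eta\,\mathbb E\sum_a\Delta_a\tau_a+C\mathcal B\ \le\ \eta Q+C\mathcal B.\end{aligned}$$

The first step uses Lemma 3. The second uses (14), (16) and Lemma 4. The third uses $\Delta_a\tau_a\le\sqrt{\tau_a}+x_a$. Adding $\Delta_a\tau_a\le(\frac1{\sqrt2}-12\eta)\sqrt{\tau_a}+x_a$ over $a\ne c$ completes the proof. $\square$

**Lemma 6.** *The refunds satisfy*

$$\mathbb E\sum_{a\in\mathcal P}\big[\Delta_aj_a-W(\tau_a+j_a)+W(\tau_a)\big]\le-\frac{Q'}{\sqrt2}+4\eta Q+C\mathcal B.$$

*Proof.* For $r\le S$, define

$$\Psi_r=\max_{j\le Ln_r}\Big(W(n_r+j)-W(n_r)-\frac j{\sqrt{2n_r}}\Big),\qquad\Xi_r=\max_{j\le Ln_r}\Big|\sum_{l=n_r+1}^{n_r+j}(\hat Z_l-Z_l)\Big|.$$

Since $j_a\le L\tau_a$, we have $(\Delta_a-1/\sqrt{2\tau_a})j_a\le Lx_a$. By (7), the summand for $a$ is therefore at most

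$$Lx_a-\Psi_{r_a}+2\Xi_{r_a}.\tag{20}$$

The set $\mathcal P$ and the rounds $r_a$ are independent of $W$. Lemmas 2 and 3 give

$$\mathbb E\sum_{a\in\mathcal P}\Psi_{r_a}\ge\frac{1-\eta}{\sqrt2}(Q'-\eta Q)-C\mathcal B\ge\frac{Q'}{\sqrt2}-2\eta Q-C\mathcal B.\tag{21}$$

On a reserved row, $\hat Z_l-Z_l=-Z_l$. For $l\in M_s$,

$$\hat Z_l-Z_l=(\mu_c-\hat\mu)+(\mu_{c_{s-1}}-\mu_c)+\xi_{c_{s-1},l}.$$

We bound the four contributions to $\mathbb E\sum_a\Xi_{r_a}$.

1. *Reserved rows.* The epochs meeting the window of $a$ end by row $2(L+1)\tau_a\le2L^2\tau_a$. They contain at most $2\theta L^2\tau_a=\eta^2\tau_a/16$ reserved rows. By independence from the race and Doob's inequality, the contribution is at most $\eta Q/2$.
2. *The estimated mean.* The race sees no row beyond $T/4$, so $\mathbb E[|\hat\mu-\mu_c|\mid\text{race}]\le2/\sqrt T$. Arm $a$ contributes at most $2L\tau_a/\sqrt T\le2L\sqrt{2\theta\tau_a}=\eta\sqrt{\tau_a}/2$. The total is at most $\eta Q/2$.
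3. *Changes of champion.* For $s>r$, we have $|\mu_{c_{s-1}}-\mu_c|\le y_r$. The contribution is at most $L\,\mathbb E\sum_{r\le S}k_rn_ry_r\le C\mathcal B$, by Lemma 4.
4. *Individual noise.* The arm $c_{s-1}$ is $\mathcal G_{s-1}$-measurable. Given $\mathcal G_r$, the variables $\xi_{c_{s-1},l}$ with $s>r$ and $l\in M_s$ are thus independent $\mathcal N(0,\varepsilon)$. Their largest absolute partial sum in the window has conditional mean at most $2\sqrt{L\varepsilon n_r}$. At most $k_r$ arms have $r_a=r$, so (16) bounds the contribution by $C\mathcal B$.

Thus $\mathbb E\sum_a\Xi_{r_a}\le\eta Q+C\mathcal B$. Combine this with (20), (21) and Lemma 5. $\square$

We now complete the proof of Theorem 2. Since $c$ is the most pulled arm, Lemma 1 gives $\mathbb EW(N_c)=0$. Since the race is independent of $W$, we also have $\mathbb E\sum_{a\ne c}W(\nu_a)=0$. The first identity of Lemma 1 therefore yields

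$$R_T\le T\,\mathbb E\Delta_c+\mathbb E\sum_{a\ne c}\Delta_a\nu_a+\mathbb E\sum_{a\in\mathcal P}\big[\Delta_aj_a-W(\tau_a+j_a)+W(\tau_a)\big].$$

By Lemmas 4–6 and $Q\le2Q'$,

$$R_T\le-12\eta Q'+5\eta Q+C\mathcal B\le(C_0\sqrt\varepsilon-\eta)Q+C_0(K+Kh_1+h_2),$$

where $C_0$ depends only on $\eta$. If $C_0\sqrt\varepsilon\le\eta$, the first term is nonpositive. Otherwise $\varepsilon>(\eta/C_0)^2$, and Cauchy–Schwarz gives

$$Q\le\sqrt{KT}\le e^{1/(8\varepsilon)}Kh_1\le CKh_1.$$

In both cases $R_T\le C(K+Kh_1+h_2)$, which is the stated bound. $\square$
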